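# High-dimensional log contrast models with arbitrarily contaminated taxa

Claude

*Autonomous unpublished manuscript*

## Abstract

A faulty reference database or preprocessing step can distort the recorded abundance of a taxon in every sample, by any amount, and in a way that depends on the outcome. Existing theory for regression with mismeasured compositions excludes such errors. We study the $s$-sparse log contrast model in which all $p$ taxa carry sub-Gaussian measurement errors of known covariance and an unknown set of at most $k$ taxa is altered arbitrarily. We propose the **Ca**pped and **f**ilt**e**red (Cafe) Lasso, a polynomial-time estimator that uses $k$ and bounds on the scale of the design and errors. For well-conditioned sub-Gaussian designs with bounded signal and noise, $p\ge 50k$ and $n\gtrsim(s+k)\log p$, its squared error is at most a constant times $(s+k)\log p/n$ plus the sum of the $k$ largest squared coefficients. The second term is unavoidable at every coefficient vector, even if only inactive taxa are contaminated. For sufficiently strong effects of comparable size, the minimax number of wrong signs is of order $\min(s,k)$. When only inactive taxa are contaminated, an exhaustive search gives a list of $\binom{s+k}{k}$ estimates, one of which has no contamination term. For some designs no shorter list is consistent.

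## 1 Introduction

Sequencing experiments report the relative abundances of many taxa, and a common goal is to learn which of them are related to an outcome. The standard tool is the log contrast model of Aitchison and Bacon-Shone (1984), which Lin et al. (2014) brought to the sparse high-dimensional setting.

The recorded abundances are not the true ones. McLaren et al. (2019) describe the distortion as multiplicative. Tan et al. (2024) observed that it then becomes additive on log contrasts. They combined this with CoCoLasso (Datta and Zou, 2017) to obtain the Eric Lasso and studied its sign consistency. Like the general errors-in-variables theory (Loh and Wainwright, 2012; Belloni et al., 2017), their analysis takes the errors to be sub-Gaussian and unrelated to the outcome, with known or estimable covariance. Work on count noise (Shi et al., 2022), inference (Zhao and Wang, 2024) and tree aggregation (Li and Wang, 2026) also specifies a stochastic error model for every taxon.

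The episode that motivated Tan et al. lies outside these models. Reanalysing the cancer microbiome study of Poore et al. (2020), Gihawi et al. (2023) found that the counts of certain genera had been inflated by orders of magnitude. They also found that normalization had written the cancer type into some taxa that had no reads. Such errors affect whole columns of the design and may predict the outcome better than any real taxon. What can still be learned when the analyst does not know which columns are affected?

Robust regression has addressed other patterns of corruption. Mishra and Müller (2022) and Hua et al. (2026) protect log contrast regression against outlying responses. Chen et al. (2013) and Diakonikolas et al. (2025) allow arbitrary changes to a small fraction of the entries of each column, and the latter determine the optimal error for isotropic Gaussian designs. Xu et al. (2010) note that norm-bounded perturbations of a few features can be modelled by robust optimization. Kelner et al. (2023) handle a few near dependencies among correctly observed covariates. We know of no earlier estimation guarantee for sparse regression with an unknown correlated design in which even one unknown column is arbitrary.

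This article answers the question for sub-Gaussian designs, when the ordinary measurement errors have known covariance. Write $\|\beta^*\|_{(k)}$ for the Euclidean norm of the $k$ largest coefficients in absolute value, and $\kappa$ for a condition number that accounts for the ordinary errors. Given $k$ and bounds on the design and error scales, a polynomial-time estimator pays
$$
C\kappa\,\|\beta^*\|_{(k)}^2
$$
in squared error for $k\le p/50$ contaminated taxa, on top of a sampling error. It needs $n\gtrsim\kappa^2(s+k)\log p$ observations (Theorem 1). Up to the factor $C\kappa$, arbitrary contamination therefore costs no more than setting the $k$ largest coefficients to zero. No estimator avoids this cost, and the factor $\kappa$ is also sharp when the ordinary errors are no larger than the variation in the design (Theorem 2). Thus a single estimate can tolerate a number of contaminated taxa proportional to $s$ if the effects are comparable, while one such taxon can be fatal if a few effects dominate. For the latter case we find the exact worst-case length of a consistent list of estimates, assuming that the contaminated taxa are inactive (Theorem 3).

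Section 2 gives the model and the method. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the supplementary materials.

## 2 Methods

### 2.1 Preliminaries

Let $(U_{i1},\dots,U_{ip})$ be the true composition of sample $i$, and put $X_{ij}=\log U_{ij}$. The log contrast model is
$$
y=X\beta^*+\epsilon,\qquad \beta^*\in H:=\{v\in\mathbb R^p:\mathbf 1^Tv=0\}. \tag{1}
$$
The support $S$ of $\beta^*$ has at most $s$ elements. Taxa outside $S$ are called inactive.

For a vector $v$ and an index set $J$, the vector $v_J$ agrees with $v$ on $J$ and is zero elsewhere. We write $\|v\|_{(k)}=\max_{|J|\le k}\|v_J\|_2$ and use $\circ$ for the entrywise product. On $\mathbb R^n$, let $\langle x,x'\rangle_n=x^Tx'/n$ and $\|x\|_n^2=\langle x,x\rangle_n$. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

### 2.2 Log contrast models with contaminated taxa

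We observe $y$ and the compositions
$$
O_{ij}=\frac{U_{ij}\exp(B_{ij}+\Gamma_{ij})}{\sum_{l=1}^pU_{il}\exp(B_{il}+\Gamma_{il})}. \tag{2}
$$
The rows of $B$ are ordinary measurement errors with covariance $\Sigma_B$. The contamination $\Gamma$ vanishes outside an unknown set $K$ of at most $k$ columns, where $k\ge1$. Both $K$ and $\Gamma$ may depend on $(X,B,\epsilon)$ in any way. Setting $\Gamma=0$ gives the error model of Tan et al. (2024).

Put $Z_{ij}=\log O_{ij}$ and $Z^0=X+B$. Through the denominator of (2), a single contaminated taxon changes every entry of $Z$. Contrasts among the other taxa are unaffected:
$$
Zv=Z^0v\qquad\text{for all }v\in H\text{ with }v_K=0. \tag{3}
$$
We work with the corrected loss
$$
\mathcal L(\theta)=\tfrac12\|y-Z\theta\|_n^2-\tfrac12\theta^T\Sigma_B\theta .
$$

The method has three ingredients. It first caps each coefficient at a level $b$, so that no taxon can dominate the fit. This still lets $k$ identical contaminated columns move the fit by order $kb$, whereas $k$ genuine columns move it by order $\sqrt k\,b$. It therefore searches the fitted model for such collinearity and removes the taxa responsible. Finally, it chooses $b$ from the data.

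The inputs are $k$, a penalty $\lambda>0$, an integer $m$, and the bounds $C_{\min},C_{\max},\tau$ of Conditions 1 and 2 below. Define
$$
\alpha=\frac{C_{\min}}2,\qquad \Lambda=2(C_{\max}+\tau^2),\qquad \kappa=\frac{(C_{\max}+\tau^2)(C_{\min}+\tau^2)}{C_{\min}^2},
$$
$$
b_0=\lambda/\alpha,\qquad R=mb_0/8,\qquad a_0=\min\{1,\sqrt{m/(2p)}\}.
$$
For a cap $b\ge b_0$, give every taxon the score $\pi_j=0$ and repeat the following steps.

**Step 1 (fit).** Let $A=\{j:\pi_j<1\}$ and
$$
\mathcal B=\{\theta\in H:\ \theta_{A^c}=0,\ \|\theta\|_\infty\le b,\ \|\theta\|_1\le R\}.
$$
Find an approximately stationary point $\theta\in\mathcal B$, meaning that
$$
\nabla\mathcal L(\theta)^T(\theta-u)+\lambda\|\theta\|_1-\lambda\|u\|_1\le\lambda b\qquad\text{for all }u\in\mathcal B. \tag{4}
$$

**Step 2 (check).** Put $a_j=\max(|\theta_j|/b,\,a_0)$ for $j\in A$ and $a_j=0$ otherwise. Solve the eigenvalue problem
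$$
\Phi=\max\{\|Z(a\circ v)\|_n^2:\ v_{A^c}=0,\ a^Tv=0,\ \|v\|_2\le1\}. \tag{5}
$$

**Step 3 (filter).** If $\Phi\le4\Lambda$, stop and return $\hat\beta_b=\theta$. Otherwise take a maximizer $v$ of (5), add $v_j^2$ to each $\pi_j$, and go back to Step 1.

Each update adds one to the total score and no score reaches two, so the loop always ends. Run it for every $b$ in the grid $\mathcal G=\{2^lb_0:0\le l\le\lceil\log_2m\rceil\}$, and let
$$
\hat b=\min\left\{b\in\mathcal G:\ \|\hat\beta_b-\hat\beta_{b'}\|_2\le60\sqrt{\kappa k}\,b'\ \text{ for all }b'\in\mathcal G,\ b'\ge b\right\}. \tag{6}
$$
The Cafe Lasso estimator is $\hat\beta=\hat\beta_{\hat b}$.

***Remark 1***: One inactive contaminated taxon defeats the Eric Lasso. Take $B=0$, in which case it reduces to the compositional Lasso. Contaminate taxon $j$ so that $Z_{ij}-Z_{il}=My_i$ for another taxon $l$ and some $M>0$. The contrast with entries $1/M$ at $j$ and $-1/M$ at $l$ fits $y$ exactly. For every positive penalty, any solution therefore has $\ell_1$ norm at most $2/M$, and all true effects disappear as $M$ grows. The same argument applies to the penalized Huber loss.

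***Remark 2***: The procedure uses $Z$ only through log contrasts and has no reference taxon. It is scale invariant and, up to the choice among solutions of (4) and (5), permutation equivariant. The number $k$ enters only in (6), so one path serves for a sensitivity analysis over $k$.

Several ingredients have precedents. Dekel et al. (2010) bound the weights of a classifier to protect it against features corrupted after training. Step 3 adapts the spectral filter of robust mean estimation (Diakonikolas et al., 2019), with taxa in the role of observations and the normalization in (2) in the role of the unknown mean. Here the genuine columns need not be jointly well conditioned, since $p$ may far exceed $n$, so the filter is weighted by the current fit. Rule (6) is that of Lepski (1990), and the use of stationary points under an $\ell_1$ side constraint follows Loh and Wainwright (2015).

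## 3 Theoretical analysis

Let $X_i$ and $B_i$ denote the rows of $X$ and $B$. We assume that the triples $(X_i,B_i,\epsilon_i)$ are independent and identically distributed, with independent components, and we impose two conditions.

**Condition 1.** There are constants $0<C_{\min}\le C_{\max}$ such that, for all $v\in H$,
$$
E(v^TX_i)^2\ge C_{\min}\|v\|_2^2,\qquad E\exp(v^TX_i)\le\exp(C_{\max}\|v\|_2^2/2).
$$

**Condition 2.** The covariance $\Sigma_B$ is known. For all $v\in\mathbb R^p$ and $x\in\mathbb R$,
$$
E\exp(v^TB_i)\le\exp(\tau^2\|v\|_2^2/2),\qquad E\exp(x\epsilon_i)\le\exp(\sigma^2x^2/2).
$$

For centered logistic normal compositions, Condition 1 bounds the eigenvalues on $H$ of the centered log-ratio covariance, which is otherwise unknown. No irrepresentable condition is required. An intercept and nonzero means can be removed by differencing disjoint pairs of samples, which leaves $K$ unchanged. Put
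$$
\lambda_0=C_0\sqrt{(C_{\max}+\tau^2)(\sigma^2+\tau^2\|\beta^*\|_2^2)\,\frac{\log p}{n}},
$$
where $C_0$ is a sufficiently large universal constant.

**Theorem 1 (error bound and sign errors).** *Assume Conditions 1 and 2, and suppose that*
$$
p\ge50k,\qquad m\ge\max(s,50k),\qquad n\ge C\kappa^2m\log p,\qquad \lambda\ge\max\{\lambda_0,\ 8C_{\min}\|\beta^*\|_1/m\}.
$$
*With probability at least $1-1/p$, the following hold simultaneously for all $\Gamma$ with at most $k$ nonzero columns.*

*(a) Estimation error:*
$$
\|\hat\beta-\beta^*\|_2^2\le C\left\{\frac{(s+\kappa k)\lambda^2}{C_{\min}^2}+\kappa\|\beta^*\|_{(k)}^2\right\}. \tag{7}
$$

*(b) Sign errors: suppose that $\delta\le|\beta_j^*|\le r\delta$ for all $j\in S$, where $r\ge1$ and $\delta\ge\{1+s/(\kappa k)\}^{1/2}\lambda/C_{\min}$. After the entries of $\hat\beta$ of absolute value at most $\delta/2$ are set to zero, its signs differ from those of $\beta^*$ at no more than $Cr^2\kappa k$ taxa.*

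*(c) Computation: $\hat\beta$ can be obtained from a number of convex quadratic programs, linear programs and eigenvalue problems that is polynomial in $n$. Each has $O(p)$ variables.*

***Remark 3***: Fix $C_{\min}$, $C_{\max}$ and $\tau$, and take $m$ as large as the theorem allows. If $n\gtrsim(s+k)\log p$, a penalty $\lambda\asymp(\sigma+\|\beta^*\|_2)\sqrt{\log p/n}$ is admissible. When $\sigma$ and $\|\beta^*\|_2$ are bounded, (7) reads
$$
\|\hat\beta-\beta^*\|_2^2\lesssim\frac{(s+k)\log p}{n}+\|\beta^*\|_{(k)}^2 .
$$
The contaminated taxa may be active. With $s$ effects of comparable size, their contribution to the relative squared error is $O(k/s)$. With $\beta^*=0$ the second term vanishes, so even copies of the outcome cannot create an effect that persists as $n$ grows.

We next show that the contamination term cannot be improved. Let $\kappa_0=C_{\max}/C_{\min}$, and note that $\kappa_0\le\kappa\le4\kappa_0$ when $\tau^2\le C_{\min}$. Call an instance of (1) and (2) *benign* if it has all of the following properties:

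- The compositions are logistic normal and satisfy Condition 1.
- The errors are $B_i\sim N(0,\tau^2I)$ and $\epsilon_i\sim N(0,\sigma^2)$.
- The at most $k$ contaminated taxa are inactive, and $\Gamma$ is independent of $(B,\epsilon)$.

**Theorem 2 (lower bounds).** *The following hold for every $n$.*

*(a) Let $\beta^*\in H$ be any nonzero $s$-sparse vector, and let $p\ge s+k+\kappa_0k+2$. There is a $\beta'\in H$ with at most $s+\kappa_0k+2$ nonzero entries and*
$$
\|\beta'\|_{(k)}^2\le2\|\beta^*\|_{(k)}^2,\qquad \|\beta'-\beta^*\|_2^2=(\kappa_0+\kappa_0^{-1})\|\beta^*\|_{(k)}^2,
$$
*such that two benign instances with coefficients $\beta^*$ and $\beta'$ give the same law to $(y,O)$. In one of them, any given estimator has squared error at least $\kappa_0\|\beta^*\|_{(k)}^2/4$ with probability at least $1/2$.*

*(b) Let $s\ge4$, $p\ge Cs$ and $\delta>0$. For every estimator of the signs there is a benign instance, with $s$-sparse $\beta^*\in\{0,\pm\delta\}^p$, in which at least $\min(s,\kappa_0k)/28$ signs are wrong with probability at least $1/2$.*

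*(c) Let $s$, $p$ and $\delta$ be as in (b). For every estimator $\tilde\beta$ there is a benign instance, with $s$-sparse $\beta^*$ and $\|\beta^*\|_\infty\le\delta$, in which, with probability at least $1/2$,*
$$
\|\tilde\beta-\beta^*\|_2^2\ge c\min\left\{s\delta^2,\ \frac{\sigma^2s\log(p/s)}{C_{\min}n}+\kappa_0k\delta^2\right\}.
$$

***Remark 4***: Fix $C_{\min},C_{\max},\tau$ and $\sigma>0$. Suppose that $s\ge4$, $s\delta^2\le1$, $p\ge C\max(s^2,k)$ and $n\ge C\kappa^2(s+k)\log p$. By the two theorems, the minimax rate in probability of the squared error, over $s$-sparse contrasts with entries bounded by $\delta$, is
$$
\min\left\{s\delta^2,\ \frac{s\log p}{n}+k\delta^2\right\}.
$$
It is attained by the Cafe Lasso or, when the first term is smaller, by zero. Likewise, under the assumptions of Theorem 1(b) and Theorem 2(b), with $r$ bounded and $\tau^2\le C_{\min}$, the minimax number of wrong signs is of order $\min(s,\kappa_0k)$. Each contaminated taxon can spoil about $\kappa_0$ conclusions.

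By Theorem 2(a), no single estimate is reliable when the $k$ largest effects carry most of the signal. One may then report several. Call a set $J$ of $s$ taxa *admissible* if $\mathcal L$ is strictly convex on $\{\theta\in H:\theta_{J^c}=0\}$, and let $\theta^J$ be its minimizer there. Order the admissible sets by increasing $\mathcal L(\theta^J)$, breaking ties by a fixed rule. For each set $D$ of $k$ taxa, take the first admissible $J$ disjoint from $D$, if there is one. Let $\mathcal F$ be the collection of the resulting vectors $\theta^J$.

**Theorem 3 (length of a consistent list).** *Let $s\ge2$ and $p\ge s+k$.*

*(a) Always $|\mathcal F|\le\binom{s+k}{k}$. Assume Conditions 1 and 2 and $n\ge C\kappa^2s\log p$. With probability at least $1-1/p$, for every contamination of at most $k$ inactive taxa,*
$$
\min_{\theta\in\mathcal F}\|\theta-\beta^*\|_2^2\le8s\lambda_0^2/C_{\min}^2 .
$$

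*(b) For some $C_{\min}$ and $C_{\max}$ depending only on $s$ and $k$, there are $\binom{s+k}{k}$ benign instances with distinct supports of size $s$ that give the same law to $(y,O)$ for every $n$. No procedure that returns fewer vectors contains a consistent estimate in all of them.*

***Remark 5***: The length of the list does not depend on $p$. Neither the sample size nor the error in part (a) depends on $k$. The list is defined by exhaustive search, and we make no claim about computing it efficiently.

## 4 Discussion

Log contrast regression can withstand errors of unlimited size that depend on the outcome, provided they are confined to a few taxa and the signal is spread over many more. Under Conditions 1 and 2, $\|\beta^*\|_{(k)}$ measures the unavoidable damage. The damage is not confined to the contaminated taxa. In the proof of Theorem 2(a), taxa that are uncontaminated in both instances account for $(\kappa_0-1)^2\kappa_0^{-1}\|\beta^*\|_{(k)}^2$ of the squared distance.

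The results have several limits. The constants are not optimized, and we report no numerical study. We do not claim that the dependence of the sampling term in (7) on $\kappa$ and $\tau$, or the signal condition in Theorem 1(b), is optimal. The method needs $\Sigma_B$ and bounds on the scale of the design. Strong latent factors make $C_{\max}$ large, and it remains open whether an efficient estimator can remove them while keeping the guarantee of Theorem 1.

---

# Supplementary Materials

## A Proofs

We use the following notation:
$$
P=I-\mathbf 1\mathbf 1^T/p,\qquad W=Z^0P,\qquad t=\|\beta^*\|_{(k)},
$$
$$
Q(v)=\|Z^0v\|_n^2-v^T\Sigma_Bv,\qquad g=W^T(y-Z^0\beta^*)/n+P\Sigma_B\beta^* .
$$
Conditions 1 and 2 imply that $PX_i$, $B_i$ and $\epsilon_i$ have mean zero and that $0\preceq\Sigma_B\preceq\tau^2I$. The definitions give
$$
\kappa\ge1,\qquad \tau^2\le\Lambda/2,\qquad \Lambda\le4\kappa\alpha,\qquad \Lambda(1+2\tau^2/\alpha)\le16\kappa\alpha. \tag{S.1}
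$$

Probability enters the upper bounds only through the first lemma, which does not involve $\Gamma$. Its proof is a standard argument, as in Loh and Wainwright (2012).

**Lemma 1.** *Assume Conditions 1 and 2 and $n\ge C\kappa^2m\log p$. With probability at least $1-1/p$, for all $v\in H$,*
$$
\|Z^0v\|_n^2\le\Lambda(\|v\|_2^2+\|v\|_1^2/m), \tag{S.2}
$$
$$
Q(v)\ge\alpha(\|v\|_2^2-\|v\|_1^2/m), \tag{S.3}
$$
*and*
$$
\|g\|_\infty\le\lambda_0/4,\qquad \|y\|_n^2\le C(\sigma^2+C_{\max}\|\beta^*\|_2^2). \tag{S.4}
$$

*Proof.* The rows of $W$ are independent, centered and sub-Gaussian with variance proxy $\Lambda/2$. Put $\mathcal E=W^TW/n-E(W^TW/n)$. For fixed unit vectors $u$ and $u'$, Bernstein's inequality gives
$$
\operatorname{pr}(|u^T\mathcal Eu'|>\alpha/4)\le2\exp(-cn\alpha^2/\Lambda^2).
$$
Take a $1/4$-net of the unit sphere of each coordinate subspace of dimension $\min(m,p)$, with at most $(9p)^m$ points in total. By a union bound over pairs of points and (S.1), with probability at least $1-1/(3p)$ we have $|u^T\mathcal Eu'|\le\alpha/2$ for all $m$-sparse unit vectors $u,u'$.

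Split any $v$ into blocks of $m$ coordinates in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|v\|_2+\|v\|_1/\sqrt m$. Hence
$$
|v^T\mathcal Ev|\le\alpha(\|v\|_2^2+\|v\|_1^2/m).
$$
For $v\in H$ we have $Wv=Z^0v$, $E\|Z^0v\|_n^2\le\Lambda\|v\|_2^2/2$ and $EQ(v)\ge2\alpha\|v\|_2^2$. Since $\alpha\le\Lambda/2$, (S.2) and (S.3) follow.

Because $y-Z^0\beta^*=\epsilon-B\beta^*$, each $g_j$ is a centered average of products of two sub-Gaussian variables, with proxies $\Lambda/2$ and $\sigma^2+\tau^2\|\beta^*\|_2^2$. Each $y_i$ is sub-Gaussian with proxy $\sigma^2+C_{\max}\|\beta^*\|_2^2$. By Bernstein's inequality and a union bound over $j$, each part of (S.4) fails with probability at most $1/(3p)$. ∎

In Lemmas 2 and 3 and in the proof of Theorem 1, we assume the hypotheses of that theorem and (S.2)–(S.4). The contamination is arbitrary. For the current set $A$, let $N=A\setminus K$ be the set of retained uncontaminated taxa.

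**Lemma 2.** *For every $b\ge b_0$, the loop stops after fewer than $5k$ updates. At every stage,*
$$
|N^c|\le6k,\qquad |N|\ge44k,\qquad |N|a_0^2\ge22k. \tag{S.5}
$$

*Proof.* Consider a stage preceded by at most $5k$ updates. The total score is at most $5k$, so $|A^c|\le5k$ and $|N^c|\le6k$. Thus $|N|\ge0.88p\ge44k$ and $|N|a_0^2\ge\min(0.88p,\,0.44m)\ge22k$. This is (S.5).

The weights satisfy $\|a\|_\infty\le1$ and
$$
\|a\|_2^2\le\|\theta\|_1/b+pa_0^2\le m/8+m/2\le m .
$$
Suppose that $\Phi>4\Lambda$. A maximizer $v$ of (5) then has unit norm. Put
$$
v'=v_N-\frac{a_N^Tv_N}{\|a_N\|_2^2}\,a_N .
$$
Then $a^Tv'=0$ and $v^Tv'=\|v'\|_2^2$. The vector $a\circ v'$ lies in $H$ and vanishes on $K$, and $\|a\circ v'\|_1^2\le m\|v'\|_2^2$. By (3) and (S.2),
$$
\|Z(a\circ v')\|_n^2\le2\Lambda\|v'\|_2^2 .
$$
Since $v$ is a leading eigenvector of the quadratic form in (5), on a subspace that contains $v'$,
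$$
\Phi\|v'\|_2^2=\Phi\,v^Tv'=\langle Z(a\circ v),Z(a\circ v')\rangle_n\le\sqrt{2\Lambda\Phi}\,\|v'\|_2 .
$$
Hence $\|v'\|_2^2\le2\Lambda/\Phi<1/2$.

On the other hand, $a_N^Tv_N=-a_K^Tv_K$, $\|a_K\|_2^2\le k$ and $\|a_N\|_2^2\ge22k$. Therefore
$$
\|v'\|_2^2=1-\|v_K\|_2^2-\frac{(a_K^Tv_K)^2}{\|a_N\|_2^2}\ge1-\frac{23}{22}\|v_K\|_2^2 .
$$
It follows that $\|v_K\|_2^2>2/5$, so the update adds more than $2/5$ to the total score of $K$.

A score increases only while it is below one, and by at most one at a time. The total score of $K$ is thus at most $2k$. Since $5k$ updates would make it larger, fewer than $5k$ occur. ∎

From now on, $\theta=\hat\beta_b$, $A$, $N$, $a$ and $\mathcal B$ refer to the last stage. For $u\in\mathbb R^p$ define
$$
\mathcal R(u)=u-\frac{\mathbf 1^Tu}{|N|}\mathbf 1_N\in H .
$$
This turns $u$ into a contrast by balancing it against the retained uncontaminated taxa. The next lemma bounds the contaminated part of the fit.

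**Lemma 3.** *The vector $w=\mathcal R(\theta_K)$ satisfies*
$$
\|w\|_1\le2kb,\qquad \|w\|_2\le1.03\sqrt k\,b,\qquad \|Zw\|_n^2\le5\Lambda kb^2 .
$$

*Proof.* The first bound follows from $\|\theta_K\|_1\le kb$. As $w$ is supported on $A$, we may write $w=a\circ v$ with $v_{A^c}=0$, and then $a^Tv=\mathbf 1^Tw=0$. On $K$ we have $|v_j|\le b$. On $N$ we have $|v_j|\le kb/(|N|a_0)$. By (S.5),
$$
\|w\|_2^2\le\|v\|_2^2\le kb^2+\frac{k^2b^2}{|N|a_0^2}\le\frac{23}{22}kb^2 .
$$
The stopping rule gives $\|Zw\|_n^2\le4\Lambda\|v\|_2^2\le5\Lambda kb^2$. ∎

### Proof of Theorem 1

We first show that
$$
\|\hat\beta_b-\beta^*\|_2\le2\sqrt s\,b_0+28\sqrt{\kappa k}\,b\qquad\text{whenever }b\ge\max(b_0,\ 2t/\sqrt k). \tag{S.6}
$$

#### Part I: proof of (S.6)

Let $T$ index the $k$ largest entries of $\beta^*$ in absolute value. Outside $T$ we have $|\beta_j^*|\le t/\sqrt k\le b/2$. The assumption on $\lambda$ gives $\|\beta^*\|_1\le R/2$.

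If $R<4kb$, then $\|\theta\|_2^2\le bR\le4kb^2$ and $\|\beta^*\|_2^2\le t^2+bR/4\le2kb^2$, so (S.6) follows from the triangle inequality. Assume therefore that $R\ge4kb$.

We have no control of the gradient of $\mathcal L$ on $K$. We therefore apply (4) at a point that is close to $\beta^*$ and agrees with $\theta$ on $K$.

*The comparison point.* Let $D=T\cup N^c$ and $e=\mathcal R(\beta^*_D)$. Since $|D|\le7k$,
$$
\|\beta^*_D\|_2\le\sqrt7\,t\le1.33\sqrt k\,b,\qquad \|\beta^*_D\|_1\le7\sqrt k\,t\le3.5kb .
$$
Using $|N|\ge44k$, $m\ge50k$ and (S.2), we obtain
$$
\|e\|_1\le7kb,\qquad \|e\|_2\le2\sqrt k\,b,\qquad \|Z^0e\|_n^2\le5\Lambda kb^2. \tag{S.7}
$$
The vector $\beta^*-e=\beta^*_{D^c}+(\mathbf 1^T\beta^*_D)\mathbf 1_N/|N|$ lies in $H$, is supported on $N$, and has $\ell_1$ norm at most $\|\beta^*\|_1$. Define
$$
u=\beta^*-e+w,\qquad \Delta=\theta-u .
$$
Then $u\in H$, $u_{A^c}=0$ and $u_K=\theta_K$. For $j\in N$ we have $|u_j|\le b/2+4.5kb/|N|\le b$. Also $\|u\|_1\le R/2+2kb\le R$. Thus $u\in\mathcal B$, and $\Delta$ is a contrast supported on $N$ with $\|\Delta\|_1\le2R$.

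Put $q=Q(\Delta)+\alpha\|\Delta\|_1^2/m$. By (S.3) and the identity $2\alpha R/m=\lambda/4$,
$$
\alpha\|\Delta\|_2^2\le q\le Q(\Delta)+\frac\lambda4\|\Delta\|_1. \tag{S.8}
$$

*The gradient.* By (3), $Z\Delta=Z^0\Delta$ and $Z\theta=Z^0(\beta^*-e+\Delta)+Zw$. Consequently
$$
\nabla\mathcal L(\theta)^T\Delta=Q(\Delta)-g^T\Delta+V, \tag{S.9}
$$
where
$$
V=\langle Zw-Z^0e,\,Z^0\Delta\rangle_n-(w-e)^T\Sigma_B\Delta .
$$
Lemma 3, (S.7) and (S.1) give
$$
\|Zw-Z^0e\|_n^2+(w-e)^T\Sigma_B(w-e)\le(20\Lambda+10\tau^2)kb^2\le25\Lambda kb^2 .
$$
Since $Q(\Delta)\le q$, (S.8) gives
$$
\|Z^0\Delta\|_n^2+\Delta^T\Sigma_B\Delta=Q(\Delta)+2\Delta^T\Sigma_B\Delta\le(1+2\tau^2/\alpha)q .
$$
By the Cauchy–Schwarz inequality and (S.1),
$$
|V|\le20\sqrt{\kappa k}\,b\,\sqrt{\alpha q}. \tag{S.10}
$$

*The penalty.* We have $\|u_{S^c}\|_1\le\|w-e\|_1\le9kb$. The triangle inequality on $S$ and on $S^c$ yields
$$
\|u\|_1-\|\theta\|_1\le\|\Delta_S\|_1-\|\Delta_{S^c}\|_1+18kb. \tag{S.11}
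$$

*Conclusion.* Combine (4) with (S.8)–(S.11) and $|g^T\Delta|\le\lambda\|\Delta\|_1/4$. This gives
$$
q\le19\lambda kb+\frac32\lambda\|\Delta_S\|_1+20\sqrt{\kappa k}\,b\,\sqrt{\alpha q}.
$$
Let $x=\sqrt{q/\alpha}$, so that $\|\Delta\|_2\le x$ and $\|\Delta_S\|_1\le\sqrt s\,x$. Since $\lambda=\alpha b_0\le\alpha b$,
$$
x^2\le19kb^2+\left(\tfrac32\sqrt s\,b_0+20\sqrt{\kappa k}\,b\right)x .
$$
Hence $x\le\frac32\sqrt s\,b_0+(20+\sqrt{19})\sqrt{\kappa k}\,b$. Finally, $\theta-\beta^*=\Delta+w-e$ and $\|w-e\|_2\le3.03\sqrt k\,b$. This proves (S.6).

#### Part II: proof of (a) and (b)

Let
$$
b_*=\max\left\{b_0,\ \frac{2t}{\sqrt k},\ b_0\sqrt{\frac{s}{\kappa k}}\right\}.
$$
Because $2t\le R$ and $s\le m$, we have $b_0\le b_*\le mb_0$. There is therefore a grid point $\bar b\in[b_*,2b_*]$. By (S.6),
$$
\|\hat\beta_b-\beta^*\|_2\le30\sqrt{\kappa k}\,b\qquad\text{for all }b\ge\bar b .
$$
By the triangle inequality, $\bar b$ belongs to the set in (6), so $\hat b\le\bar b$. Applying (6) with $b'=\bar b$ gives
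$$
\|\hat\beta-\beta^*\|_2\le90\sqrt{\kappa k}\,\bar b\le180\max\{\sqrt{\kappa k}\,b_0,\ 2\sqrt\kappa\,t,\ \sqrt s\,b_0\}.
$$
As $b_0=2\lambda/C_{\min}$, this is (a).

For (b), a wrong sign at $j$ after thresholding implies $|\hat\beta_j-\beta_j^*|\ge\delta/2$. The number of wrong signs is thus at most $4\|\hat\beta-\beta^*\|_2^2/\delta^2$. The assumptions give $(s+\kappa k)\lambda^2/C_{\min}^2\le\kappa k\delta^2$ and $t^2\le kr^2\delta^2$, so (b) follows from (a).

#### Part III: proof of (c)

There are $O(\log m)$ caps, and by Lemma 2 each needs at most $5k$ passes through the loop. It remains to find a point satisfying (4). We use the standard difference-of-convex iteration. Starting from $\theta^0=0$, solve the convex quadratic programs
$$
\theta^{l+1}\in\arg\min_{\theta\in\mathcal B}\left\{\tfrac12\|y-Z\theta\|_n^2-\theta^T\Sigma_B\theta^l+\lambda\|\theta\|_1\right\}.
$$
Put $F=\mathcal L+\lambda\|\cdot\|_1$ and $d_l=\theta^{l+1}-\theta^l$. Comparing the objective at $\theta^{l+1}$ and $\theta^l$ gives
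$$
F(\theta^{l+1})\le F(\theta^l)-\tfrac12d_l^T\Sigma_Bd_l .
$$
We have $F(0)=\|y\|_n^2/2$ and $F\ge-\tau^2R^2/2$ on $\mathcal B$. So for any integer $L\ge1$, some $l<L$ has $d_l^T\Sigma_Bd_l\le(\|y\|_n^2+\tau^2R^2)/L$.

By the optimality condition for $\theta^{l+1}$, the left side of (4) at this point is at most
$$
|d_l^T\Sigma_B(\theta^{l+1}-u)|\le2\tau R\,(d_l^T\Sigma_Bd_l)^{1/2}.
$$
Since $R\le mb/8$, condition (4) holds once $L\ge\tau^2m^2(\|y\|_n^2+\tau^2R^2)/\lambda^2$. Now $m\le n$ and $\tau^2R/\lambda\le\kappa m\le n$. Also $\tau^2\|y\|_n^2/\lambda^2\le Cn$, by (S.4) and $\lambda\ge\lambda_0$. Thus $Cn^4$ iterations suffice. Checking (4) at an iterate is a linear program. ∎

### Proof of Theorem 2

Write $\gamma_0=(\kappa_0-1)/\sqrt{\kappa_0}$, so that $2+\gamma_0^2=\kappa_0+\kappa_0^{-1}$.

We use one observation repeatedly. Let $\xi$ be a centered Gaussian vector whose covariance has eigenvalues in $[C_{\min},C_{\max}]$. The composition $U\propto\exp(\xi)$ satisfies Condition 1, because $v^T\log U=v^T\xi$ for $v\in H$. If $\tilde\xi$ differs from $\xi$ only on $K$, then $O\propto\exp(\tilde\xi+B_i)$ has the form (2), with contaminated set $K$. We describe one sample and take $n$ independent copies.

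**Lemma 4.** *Let $\beta^*\in H$ have support $S$. Let $T\subset S$ and $T'\subset S^c$ satisfy $1\le|T|=|T'|\le k$, and let $\Pi$ be a permutation matrix that exchanges $T$ with $T'$ and fixes all other coordinates. Let $\eta\in H$ vanish on $T\cup T'$, with $\|\eta\|_2\le\gamma_0\|\beta_T^*\|_2$. Then there are benign instances with coefficients $\beta^*$ and $\beta'=\Pi\beta^*+\eta$ that give the same law to $(y,O)$.*

*Proof.* Put $u=\beta^*_T/\|\beta^*_T\|_2$, $\gamma=\|\eta\|_2/\|\beta_T^*\|_2$ and $h=\eta/\|\eta\|_2$, with $h=0$ if $\eta=0$. Choose $\rho\in[1,\kappa_0]$ with $(\rho-1)/\sqrt\rho=\gamma$, and define
$$
\Sigma_\pm=C_{\min}\left\{I+\frac{\rho-1}{\rho+1}(\sqrt\rho\,u\pm h)(\sqrt\rho\,u\pm h)^T\right\}.
$$
The eigenvalues of both matrices lie in $\{C_{\min},\rho C_{\min}\}$.

Let $\xi\sim N(0,\Sigma_+)$ and $\xi^-=\xi-\gamma(h^T\xi)u$. We claim that $\xi^-\sim N(0,\Sigma_-)$. This is trivial if $\eta=0$. Otherwise $u$ and $h$ are orthonormal, and the covariance of $(u^T\xi,h^T\xi)$ is
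$$
\frac{C_{\min}}{\rho+1}\begin{pmatrix}\rho^2+1&\gamma\rho\\ \gamma\rho&2\rho\end{pmatrix}.
$$
Subtracting $\gamma$ times the second variable from the first preserves both variances and reverses the sign of the covariance. The component of $\xi$ orthogonal to $u$ and $h$ is independent of these two variables and is unchanged. This proves the claim.

Put $\xi'=\Pi\xi^-$. It agrees with $\xi$ outside $T\cup T'$, and
$$
\beta'^T\xi'=\beta^{*T}\xi-\gamma\|\beta_T^*\|_2\,h^T\xi+\eta^T\xi=\beta^{*T}\xi .
$$
Let $\tilde\xi$ equal $\xi'$ on $T'$ and $\xi$ elsewhere, and observe
$$
y_i=\beta^{*T}\xi+\epsilon_i,\qquad O_i\propto\exp(\tilde\xi+B_i).
$$
These data arise from $(\beta^*,\xi)$ with contaminated set $T'$. They also arise from $(\beta',\xi')$ with contaminated set $T$. Since $\beta^*_{T'}=0$ and $\beta'_T=0$, both instances are benign. ∎

#### Part I: proof of (a)

Let $T$ index the $\min(|S|,k)$ largest entries of $\beta^*$ in absolute value, so that $\|\beta^*_T\|_2=t$. Choose $T'\subset S^c$ of the same size. Put $d=2\lceil\kappa_0k/2\rceil$. On $d$ taxa outside $S\cup T'$, give $\eta$ the entries $\pm\gamma_0t/\sqrt d$, half of each sign, and set it to zero elsewhere. Lemma 4 applies, and
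$$
\|\beta'-\beta^*\|_2^2=(2+\gamma_0^2)t^2,\qquad \|\beta'\|_{(k)}^2\le t^2+k\gamma_0^2t^2/d\le2t^2 .
$$
Every vector is at distance at least $\|\beta'-\beta^*\|_2/2$ from one of $\beta^*$ and $\beta'$. An estimator has the same law in both instances, so the last assertion follows.

#### Part II: proof of (b) and (c)

Let $l=\lfloor s/4\rfloor\ge s/7$, $k'=\min(k,l)$ and $d=\min\{l,\lfloor\gamma_0^2k'/2\rfloor\}$. Give $\beta^*$ exactly $l$ entries $\delta$ and $l$ entries $-\delta$. Apply Lemma 4 with $|T|=k'$, taking $\eta$ to have $d$ entries $\delta$ and $d$ entries $-\delta$ outside $S\cup T'$.

Both $\beta^*$ and $\beta'$ are $s$-sparse and belong to $\{0,\pm\delta\}^p$. The number of taxa at which their signs differ is
$$
2k'+2d\ \ge\ \min\{2l,\ \max(2,\kappa_0k'-2)\}\ \ge\ \min\{2l,\ \kappa_0k'/2\}\ \ge\ \frac{\min(s,\kappa_0k)}{14}.
$$
The two-point argument of Part I, applied to the Hamming distance, gives (b). Applied to the Euclidean distance, it gives the lower bound $c\min(s,\kappa_0k)\delta^2$ for the squared error.

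For the remaining term of (c), take $\Gamma=0$ and $\xi\sim N(0,C_{\min}I)$. Put $p'=\lfloor p/2\rfloor$ and $s'=\lfloor s/2\rfloor$. Since $p'\ge4s'$, the sparse Varshamov–Gilbert lemma (Massart, 2007, Lemma 4.10) gives at least $\exp\{cs'\log(p'/s')\}$ vectors $\omega\in\{0,1\}^{p'}$, each with $s'$ ones, at pairwise Hamming distance at least $s'/2$.

Consider the contrasts $\delta'(\omega,-\omega)$, padded by a zero if $p$ is odd, where
$$
\delta'^2=\min\left\{\delta^2,\ \frac{c'\sigma^2\log(p/s)}{nC_{\min}}\right\}.
$$
We may assume that $\sigma>0$. The pairwise squared distances lie between $s'\delta'^2$ and $2s\delta'^2$. Even if $X$ is revealed, the pairwise Kullback–Leibler divergences are at most $nC_{\min}s\delta'^2/\sigma^2\le c's\log(p/s)$. For a small universal $c'$ and $p\ge Cs$, Fano's inequality shows that in one of these instances the squared error is at least $s'\delta'^2/4$ with probability at least $1/2$. The larger of the two lower bounds gives (c). ∎

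### Proof of Theorem 3

#### Part I: proof of (a)

We use the skew form of Bollobás's two families theorem (Frankl, 1982). It states that if sets $J_1,\dots,J_M$ of size $s$ and $D_1,\dots,D_M$ of size $k$ satisfy $J_i\cap D_i=\emptyset$ for all $i$ and $J_i\cap D_l\ne\emptyset$ for all $i<l$, then $M\le\binom{s+k}{k}$. Its use here follows the idea of weighted representative families (Fomin et al., 2016).

List the distinct selected sets in their order as $J_1,\dots,J_M$, and let $D_i$ be a set for which $J_i$ was selected. Then $J_i\cap D_i=\emptyset$. If $i<l$, then $J_i$ meets $D_l$, because $J_l$ is the first admissible set that avoids $D_l$. Hence $|\mathcal F|\le M\le\binom{s+k}{k}$.

Now work on the event of Lemma 1 with $m=4s$. As $K\cap S=\emptyset$ and $p\ge s+k$, there are disjoint sets $D\supset K$ and $J^*\supset S$ of sizes $k$ and $s$. By (3) and (S.3), $J^*$ is admissible. The vector $\theta\in\mathcal F$ selected for $D$ therefore vanishes on $K$ and satisfies
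$$
\mathcal L(\theta)\le\mathcal L(\theta^{J^*})\le\mathcal L(\beta^*).
$$
The contrast $\Delta=\theta-\beta^*$ is $2s$-sparse and vanishes on $K$. By (3), $\mathcal L(\theta)-\mathcal L(\beta^*)=Q(\Delta)/2-g^T\Delta$. With (S.3) and (S.4), this gives
$$
\frac\alpha4\|\Delta\|_2^2\le\frac12Q(\Delta)\le g^T\Delta\le\frac{\lambda_0}4\sqrt{2s}\,\|\Delta\|_2 .
$$
Thus $\|\Delta\|_2^2\le2s\lambda_0^2/\alpha^2=8s\lambda_0^2/C_{\min}^2$.

#### Part II: proof of (b)

Let $\zeta_0,\dots,\zeta_{s-1},\nu_1,\dots,\nu_p$ be independent standard normal variables, and put $f(x)=\sum_{l=0}^{s-1}\zeta_lx^l$. For each $J\subset\{1,\dots,s+k\}$ of size $s$, define
$$
\xi^J_j=\begin{cases}f(j),&j\in J,\\ \nu_j,&j\notin J,\end{cases}\qquad
\beta^J_j=\begin{cases}\prod_{l\in J\setminus\{j\}}(j-l)^{-1},&j\in J,\\ 0,&j\notin J.\end{cases}
$$
The covariance of $\xi^J$ is block diagonal. One block is an identity matrix, and the other is $V_JV_J^T$ for an invertible Vandermonde matrix $V_J$. Its eigenvalues therefore lie between positive constants that depend only on $s$ and $k$.

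By Lagrange interpolation, $\sum_{j\in J}\beta^J_j\varphi(j)$ is the coefficient of $x^{s-1}$ in any polynomial $\varphi$ of degree less than $s$. Taking $\varphi=1$ shows that $\beta^J\in H$. Taking $\varphi=f$ shows that $(\beta^J)^T\xi^J=\zeta_{s-1}$.

Let $\tilde\xi_j=f(j)$ for $j\le s+k$ and $\tilde\xi_j=\nu_j$ otherwise, and observe
$$
y_i=\zeta_{s-1}+\epsilon_i,\qquad O_i\propto\exp(\tilde\xi+B_i).
$$
For every $J$, these data form a benign instance with coefficient $\beta^J$ and contaminated set $\{1,\dots,s+k\}\setminus J$.

Let $2d>0$ be the least distance between two of the $M=\binom{s+k}{k}$ vectors $\beta^J$. A list with fewer than $M$ members is at distance at least $d$ from one of them. The data have the same law in all $M$ instances. Hence, for every $n$, there is an instance in which the list misses the true coefficient by at least $d$ with probability at least $1/M$. ∎
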